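\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathop{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\R}{\mathbin{\mathcal{R}}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\TS}{\mathit{TS}}
\newcommand{\Words}{\mathit{Words}}
\newcommand{\Traces}{\mathit{Traces}}
\newcommand{\FinTraces}{\mathit{FinTraces}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Live Synthesis by Changing Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Live synthesis asks for a reactive system that takes over from a running one,
satisfies a new LTL specification $\psi$, and delivers what the old
specification $\varphi$ still demands. The main theorem of Finkbeiner, Klein,
and Metzger says that, under their LiveLTL semantics, this problem is
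2EXPTIME-complete in $|\varphi|+|\psi|$, even if one system has to be correct
after every finite execution of a given finite-state predecessor. We give a
short and complete proof from the standard results on LTL synthesis. The old
system is used only to choose the initial states of a B\"uchi automaton, which
is then passed to an unmodified synthesis procedure. This replaces the
two-phase parity game of the original proof sketch. It also ensures that the new
system does not depend on the execution of the old one, a point that the sketch
leaves open.
\end{abstract}

\section{Introduction}

Reactive synthesis turns a temporal specification into an implementation that
starts with a clean slate. When a service cannot be shut down, a new
implementation inherits a past instead. If the old specification promises a
response to each request, for example, then a request made just before the
handover must be answered by the successor.

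Finkbeiner, Klein, and Metzger~\cite{FKM21,FKM22} formalize such handovers in
the logic \emph{LiveLTL} and pose two synthesis problems. A \emph{finite trace}
update must be correct after one given execution of the old system. A
\emph{universal} update must be correct after all of them. Their main
theorem~\cite[Theorem~5]{FKM21} is that universal live synthesis is
2EXPTIME-complete in the combined size of the old and the new specification.
The difficulty lies in the upper bound: the old system has infinitely many
finite executions, these may leave doubly exponentially many different
obligations, and a single new system has to meet them all. The proof sketched
in~\cite{FKM21} rebuilds the parity game of LTL synthesis so that the
environment first plays the old system and then triggers the update.

In this paper, we prove the theorem without touching the game. We take a
nondeterministic B\"uchi automaton that recognizes incorrect handovers, and we
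declare initial every state that it can reach on an execution of the old system.
From these states, it recognizes the continuations that are incorrect after
\emph{some} execution. Avoiding them is an ordinary synthesis problem, and the
automaton has not grown.

The proof consists of one substitution in the old specification and one graph
search. It covers both update problems at once and uses no result
of~\cite{FKM21}. It also shows that the running time is polynomial in the size
of the old system, and that the size of the new system can be bounded in terms
of the specifications alone.

\section{Running Example -- Delay Element}\label{sec:example}

A delay element copies its input $r$ to its output $g$ one step later:
\[
  \varphi \;:=\; \Box\bigl((r\rightarrow \X g)\wedge(\neg r\rightarrow \X\neg g)\bigr).
\]
It is implemented by a system with two states that remembers the last input and
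starts with $g$ off. Suppose that we replace this system, and that the new
specification is just $\psi:=\top$. The successor then owes exactly one bit. If
the last input of the old system was $r$, it has to start with $g$, and if that
input was $\neg r$, it has to start with $\neg g$.

Every execution of the old system thus has a correct successor, namely the old
system itself, started in the state it has reached. No successor is correct for
all executions. A proof for universal updates must therefore keep the old
execution hidden from the new system.

\section{Preliminaries}\label{sec:prelim}

\emph{Linear Temporal Logic.}
Let $\AP=I\uplus O$ be a finite set of input and output propositions, and let
$\Sigma=2^{\AP}$. LTL formulas are in positive normal form: they are built from
$\top$, $\bot$, and literals with $\wedge$, $\vee$, next $\X$, until $\U$, and
release $\R$. We write $\Box\alpha$ for $\bot\R\alpha$. Satisfaction
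$w,i\vDash\alpha$ at position $i\geq 0$ of an infinite word $w$ is defined as
usual. In particular,
\begin{equation}\label{eq:release}
  w,i\vDash\alpha\R\beta
  \quad\text{iff}\quad
  \forall j\geq i.\ \bigl(w,j\vDash\beta \ \text{ or }\
  \exists k\in[i,j).\ w,k\vDash\alpha\bigr).
\end{equation}
We abbreviate $w,0\vDash\alpha$ by $w\vDash\alpha$.

\medskip\noindent
\emph{Transition Systems.}
A transition system $\TS=(T,t_0,\tau,o)$ has a finite state set $T$, an initial
state $t_0$, transitions $\tau:T\times 2^I\to T$, and outputs $o:T\to 2^O$. An
input sequence $x_0x_1\ldots$ produces the trace
$(o(t_0)\cup x_0)(o(t_1)\cup x_1)\ldots$, where $t_{i+1}=\tau(t_i,x_i)$. The set
of traces is $\Traces(\TS)$, and $\FinTraces(\TS)$ is the set of their finite
prefixes, including the empty word $\epsilon$. The size $|\TS|$ is that of the
tables for $\tau$ and $o$.

\medskip\noindent
\emph{Automata and Synthesis.}
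A nondeterministic B\"uchi automaton $(Q,Q_0,\delta,F)$ accepts an infinite word
if some run on it starts in the set $Q_0$ and visits $F$ infinitely often. We
write $\delta(Q_0,\eta)$ for the set of states reachable from $Q_0$ on the
finite word $\eta$. We use three classical results.
\begin{itemize}
\item[(S1)] Given an LTL formula $\theta$, one can construct in time
  $2^{O(|\theta|)}$ a nondeterministic B\"uchi automaton, over the propositions
  of $\theta$, that accepts exactly the words violating $\theta$~\cite{VW94}.
\item[(S2)] Given a nondeterministic B\"uchi automaton $\B$ over $\Sigma$ with
  $k$ states, one can decide in time $2^{\poly(k+|\AP|)}$ whether there is a
  transition system none of whose traces is accepted by $\B$, and construct one
  if so~\cite{Pit07,Zie98}; see also~\cite{KV05}.
\item[(S3)] It is 2EXPTIME-hard to decide, given an LTL formula, whether there
  is a transition system all of whose traces satisfy it~\cite{PR89,Ros92}.
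\end{itemize}
Results (S1) and (S2) are the two halves of the usual algorithm for LTL
synthesis. For (S2), one determinizes $\B$ into a parity automaton with
$2^{O(k\log k)}$ states and $O(k)$ priorities~\cite{Pit07}. The resulting game
is solved, with a positional strategy, in time $N^{O(d)}$ for $N$ positions and
$d$ priorities~\cite{Zie98}. The argument in~\cite{FKM21} rests on the same
machinery and the same lower bound.

\section{Live Updates}\label{sec:updates}

We recall Definitions~3, 10, and~11 of~\cite{FKM21}. Throughout, $\varphi$ is
the \emph{initial specification} and $\psi$ is the \emph{update specification}.

An update at time $n$ stops the release operators of $\varphi$ from making new
demands. Formally, the relation $\vDash_n$ has the same inductive clauses as
$\vDash$, except that
\begin{equation}\label{eq:bounded}
  w,i\vDash_n\alpha\R\beta
  \quad\text{iff}\quad
  \forall j\in[i,n).\ \bigl(w,j\vDash_n\beta \ \text{ or }\
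  \exists k\in[i,j).\ w,k\vDash_n\alpha\bigr).
\end{equation}
The clause is phrased differently in~\cite{FKM21}: $\beta$ holds throughout
$[i,n)$, or $\alpha$ holds at some $k\in[i,n)$ and $\beta$ holds throughout
$[i,k]$. The two versions agree. Both are true if $\beta$ never fails in
$[i,n)$, and if it first fails at $j$, both say that $\alpha$ holds somewhere in
$[i,j)$.

\begin{definition}[LiveLTL Language]
For $\eta\in\Sigma^*$, let
\[
  \Words(\varphi,\psi,\eta)=\{\eta\cdot\sigma \mid \sigma\in\Sigma^\omega,\
  \ \eta\cdot\sigma,0\vDash_{|\eta|}\varphi,\ \text{ and }\ \sigma\vDash\psi\}.
\]
\end{definition}

The two synthesis problems differ only in the set of histories after which the
update may happen.

\begin{definition}[Live Synthesis]\label{def:synthesis}
A transition system $\TS$ is a \emph{solution} for $H\subseteq\Sigma^*$ if
\[
  \forall\eta\in H.\quad \eta\cdot\Traces(\TS)\subseteq\Words(\varphi,\psi,\eta).
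\]
In \emph{finite trace live synthesis}, we are given $\varphi$, $\psi$, and a
finite word $\eta$, and $H=\{\eta\}$. In \emph{universal live synthesis}, we are
given $\varphi$, $\psi$, and an initial system $\TS_I$ whose propositions belong
to $\AP$, and $H=\FinTraces(\TS_I)$. The task is to decide whether a solution
exists and, if so, to construct one.
\end{definition}

We measure complexity in $m=|\varphi|+|\psi|$ and assume that every proposition
occurs in $\varphi$ or $\psi$, so that $|\AP|\leq m$. This loses nothing. Other
propositions can be erased from the letters of a history as they are read, and a
solution remains a solution if it treats such inputs as false and never sets
such outputs.

\section{An Automaton for Live Updates}\label{sec:automaton}

We first describe correct handovers by one LTL formula that does not depend on
the history. The histories then enter through the initial states of its
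automaton.

\subsection{Marking the Update}

Let $u\notin\AP$ be a new proposition. For $\sigma\in\Sigma^\omega$, let
$\sigma^u$ be $\sigma$ with $u$ added to every letter. For a formula $\chi$,
define $\chi^u$ by
\[
  (\alpha\R\beta)^u \;=\; \alpha^u\R(\beta^u\vee u),
\]
leaving constants, literals, and all other operators as they are. The formula
\[
  \theta \;:=\; \varphi^u\wedge\bigl(\neg u\U(u\wedge\psi)\bigr)
\]
has size $O(m)$.

\begin{lemma}[Marking]\label{lem:marking}
For all $\eta\in\Sigma^*$ and $\sigma\in\Sigma^\omega$, we have
$\eta\cdot\sigma\in\Words(\varphi,\psi,\eta)$ iff
$\eta\cdot\sigma^u\vDash\theta$.
\end{lemma}

\begin{proof}
Let $n=|\eta|$. In $\eta\cdot\sigma^u$, the proposition $u$ holds exactly at the
positions $j\geq n$. Hence the second conjunct of $\theta$ holds iff
$\sigma\vDash\psi$. For the first conjunct, we show by induction on the
subformulas $\chi$ of $\varphi$ that, for all $i$,
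\[
  \eta\cdot\sigma,i\vDash_n\chi \quad\text{iff}\quad \eta\cdot\sigma^u,i\vDash\chi^u .
\]
The two sides have the same semantic clauses unless $\chi=\alpha\R\beta$. In
that case, apply~\eqref{eq:release} to $\alpha^u\R(\beta^u\vee u)$. The
disjunct $u$ satisfies the condition for every $j\geq n$ and has no effect for
$j<n$. By the induction hypothesis, what remains is~\eqref{eq:bounded}. \qed
\end{proof}

\subsection{Changing the Initial States}

Let $\A=(Q,Q_0,\delta,F)$ be the automaton over $2^{\AP\cup\{u\}}$ that (S1)
provides for the words violating $\theta$.

\begin{definition}[Violation Automaton]
For $H\subseteq\Sigma^*$, the B\"uchi automaton $\B_H=(Q,Q_H,\delta^u,F)$ over
$\Sigma$ is given by
\[
  Q_H=\bigcup_{\eta\in H}\delta(Q_0,\eta)
  \qquad\text{and}\qquad
  \delta^u(q,a)=\delta(q,a\cup\{u\}).
\]
\end{definition}

\begin{lemma}[Violations]\label{lem:violations}
A transition system is a solution for $H$ iff none of its traces is accepted by
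$\B_H$.
\end{lemma}

\begin{proof}
For every $\sigma\in\Sigma^\omega$,
\begin{align*}
  \B_H\text{ accepts }\sigma
  &\iff \exists\eta\in H.\ \A\text{ accepts }\sigma^u
        \text{ from some state in }\delta(Q_0,\eta)\\
  &\iff \exists\eta\in H.\ \A\text{ accepts }\eta\cdot\sigma^u\\
  &\iff \exists\eta\in H.\ \eta\cdot\sigma\notin\Words(\varphi,\psi,\eta).
\end{align*}
The first step is the definition of $\B_H$. The second holds because a finite
prefix of a run does not affect B\"uchi acceptance. The third is
Lemma~\ref{lem:marking}. By Definition~\ref{def:synthesis}, a system is a
solution iff none of its traces $\sigma$ satisfies the last condition. \qed
\end{proof}

\begin{example}
For the delay element, $H=\FinTraces(\TS_I)$ contains the one-letter histories
$\{r\}$ and $\emptyset$. The automaton $\B_H$ accepts the words that start
without $g$ from $\delta(Q_0,\{r\})$, and those that start with $g$ from
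$\delta(Q_0,\emptyset)$. It thus accepts every word, and there is no universal
update.
\end{example}

\section{Live Synthesis}\label{sec:synthesis}

We can now prove Theorems~4 and~5 of~\cite{FKM21}, with explicit bounds in the
remaining parameters. The first concerns a single history.

\begin{theorem}[Complexity of Finite Trace Updates]\label{th:finite}
Finite trace live synthesis is \textup{2EXPTIME}-complete in
$m=|\varphi|+|\psi|$. It can be solved in time
$2^{O(m)}\cdot\poly(|\eta|)+2^{2^{O(m)}}$.
\end{theorem}

We prove it together with the main theorem.

\begin{theorem}[Complexity of Universal Updates]\label{th:universal}
Universal live synthesis is \textup{2EXPTIME}-complete in
$m=|\varphi|+|\psi|$. It can be solved in time
$2^{O(m)}\cdot\poly(|\TS_I|)+2^{2^{O(m)}}$. If a solution exists, there is one
with $2^{2^{O(m)}}$ states, whatever the size of $\TS_I$.
\end{theorem}

\begin{proof}[of Theorems~\ref{th:finite} and~\ref{th:universal}]
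For hardness, take $\varphi=\top$, and take $\eta=\epsilon$ or let $\TS_I$ be
the one-state system without propositions. The solutions are exactly the systems
all of whose traces satisfy $\psi$, so (S3) applies.

For the upper bound, construct $\A$ in time $2^{O(m)}$ by (S1). To obtain
$\B_H$, we only need the set $Q_H$. If $H=\{\eta\}$, compute $\delta(Q_0,\eta)$
letter by letter. If $H=\FinTraces(\TS_I)$ with $\TS_I=(T,t_0,\tau,o)$, search
the graph on $T\times Q$ with the edges
\[
  (t,q)\longrightarrow(\tau(t,x),q')
  \qquad\text{for each input $x$ of $\TS_I$ and each }q'\in\delta(q,o(t)\cup x).
\]
Its paths from $\{t_0\}\times Q_0$ are the finite executions of $\TS_I$ paired
with runs of $\A$ on their traces. So $Q_H$ consists of the second components of
the reachable pairs, and it is found in time $2^{O(m)}\cdot\poly(|\TS_I|)$.

Now apply (S2) to $\B_H$. By Lemma~\ref{lem:violations}, this decides whether a
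solution exists and constructs one if so. Since $\B_H$ has $|Q|=2^{O(m)}$ states
and $|\AP|\leq m$, this step takes time $2^{2^{O(m)}}$, which also bounds the
size of its output. \qed
\end{proof}

\begin{remark}[Known Histories]\label{rem:known}
One may instead allow a different successor for each
$\eta\in\FinTraces(\TS_I)$. The automaton $\B_{\{\eta\}}$ depends only on the
set $\delta(Q_0,\eta)$. A search through $T\times 2^Q$ lists the at most
$2^{|Q|}$ sets that occur, and we apply (S2) to each. This takes time
$2^{2^{O(m)}}\cdot\poly(|\TS_I|)$. The hardness proof is unchanged, so this
variant is 2EXPTIME-complete as well.
\end{remark}

\section{Related Work}\label{sec:related}

Dynamic updates of synthesized controllers were studied before LiveLTL, for
instance by Nahabedian et al.~\cite{Nah16}. The problems and the two
completeness statements treated here are due to Finkbeiner et al.~\cite{FKM21},
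as are the hardness argument and the idea of limiting release operators by a new
proposition. Our comparison refers to the arXiv text; we have not examined the
proof in the journal version~\cite{FKM22}.

Their sketch makes the new proposition an input that is constrained to occur
exactly once. It then builds a parity game, restricts the first phase of the
game to the moves of $\TS_I$, and gives that phase to the environment. Our proof
needs neither the constraint nor any change to a game. Moreover, a strategy in
their game sees the first phase. In the example of Section~\ref{sec:example},
the system player wins by continuing to act as a delay element, although no
universal update exists. Taken literally, the game thus addresses the variant of
Remark~\ref{rem:known}, and a further argument is needed to obtain one system
for all histories. Lemma~\ref{lem:violations} gives this directly. The prototype
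in~\cite{FKM21} does ask for a single system, by conjoining all reachable
obligations. That conjunction may be doubly exponentially long, however, so the
general bound for LTL synthesis does not yield the theorem from it.

The ingredients of our proof are known. The rule for $(\alpha\R\beta)^u$ is the
release case of the reduction from LTL on finite traces to LTL by De Giacomo and
Vardi~\cite{DV13}, in the form given by Duret-Lutz~\cite{Dur26}. We apply it to
release alone. Changing initial states is the textbook construction for the left
quotient of a language. De Giacomo et al.~\cite{DLPPV26} use it for incremental
synthesis on finite traces, where they advance the initial state of a
deterministic automaton along one known history. This is the closest precedent
for our proof of Theorem~\ref{th:finite}. Letting an automaton range over what
the system cannot observe is standard in synthesis with incomplete
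information~\cite{KV00}. In particular, Bansal et al.~\cite{BNS20} absorb hidden
actions into the automaton for the negated specification. Our contribution is
the observation that, in a universal update, all hidden information precedes the
first step of the new system, so that a set of initial states accounts for it.

\section{Conclusion}

We have reproved that finite trace and universal live synthesis for LiveLTL are
2EXPTIME-complete in the combined size of the specifications. The two
specifications determine one B\"uchi automaton of exponential size, and the old
system only selects its initial states. Everything after this selection is
ordinary reactive synthesis.

\begin{thebibliography}{99}

\bibitem{BNS20}
Bansal, S., Namjoshi, K.S., Sa'ar, Y.: Synthesis of coordination programs from
linear temporal specifications. Proc. ACM Program. Lang. 4(POPL) (2020).
arXiv:1911.03807

\bibitem{DLPPV26}
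De Giacomo, G., Lesp\'erance, Y., Parretti, G., Patrizi, F., Vardi, M.Y.:
Incremental LTL$_f$ synthesis. arXiv:2603.01201 (2026)

\bibitem{DV13}
De Giacomo, G., Vardi, M.Y.: Linear temporal logic and linear dynamic logic on
finite traces. In: IJCAI, pp. 854--860 (2013)

\bibitem{Dur26}
Duret-Lutz, A.: A note on the reduction from LTL$_f$ to LTL. arXiv:2609.00379
(2026)

\bibitem{FKM21}
Finkbeiner, B., Klein, F., Metzger, N.: Live synthesis. In: ATVA (2021).
Numbering as in arXiv:2107.01136

\bibitem{FKM22}
Finkbeiner, B., Klein, F., Metzger, N.: Live synthesis. Innovations in Systems
and Software Engineering (2022). doi:10.1007/s11334-022-00447-5

\bibitem{KV00}
Kupferman, O., Vardi, M.Y.: Synthesis with incomplete information. In: Advances
in Temporal Logic, pp. 109--127. Kluwer (2000)

\bibitem{KV05}
Kupferman, O., Vardi, M.Y.: Safraless decision procedures. In: FOCS (2005)

\bibitem{Nah16}
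Nahabedian, L., Braberman, V., D'Ippolito, N., Honiden, S., Kramer, J., Tei, K.,
Uchitel, S.: Assured and correct dynamic update of controllers. In: SEAMS (2016)

\bibitem{Pit07}
Piterman, N.: From nondeterministic B\"uchi and Streett automata to
deterministic parity automata. Logical Methods in Computer Science 3(3) (2007)

\bibitem{PR89}
Pnueli, A., Rosner, R.: On the synthesis of a reactive module. In: POPL,
pp. 179--190 (1989)

\bibitem{Ros92}
Rosner, R.: Modular Synthesis of Reactive Systems. Ph.D. thesis, Weizmann
Institute of Science (1992)

\bibitem{VW94}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Information and
Computation 115(1), 1--37 (1994)

\bibitem{Zie98}
Zielonka, W.: Infinite games on finitely coloured graphs with applications to
automata on infinite trees. Theoretical Computer Science 200(1--2), 135--183
(1998)

\end{thebibliography}

\end{document}
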